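\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Dl}{\Delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{\mathcal F}
\newcommand{\cp}{\mathcal P}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\title{A Short Proof of the Rate of Convergence\\ of Recursive Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof from first principles of Sharia's theorem on the almost
sure rate of convergence of recursive estimators in a general statistical
model. The proof uses one positive martingale and needs only its boundedness.
Neither the Robbins--Siegmund theorem nor any martingale convergence theorem
is required.
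\end{abstract}

\section{Introduction}

Suppose that observations $X_1,X_2,\dots$ arrive one at a time, and that their
law involves an unknown parameter $\theta\in\mathbb R^m$. Instead of solving a
new estimating equation after each observation, one can update the current
estimate by the rule
\begin{equation}\label{rec}
\hat\theta_t=\hat\theta_{t-1}
+\Gamma_t^{-1}(\hat\theta_{t-1})\,\psi_t(\hat\theta_{t-1}),\qquad t\ge1,
\end{equation}
with estimating functions $\psi_t$ and normalising matrices $\Gamma_t$. For
i.i.d.\ data such rules belong to the theory of stochastic approximation (see
Robbins and Monro (1951), Fabian (1978)). For dependent data the natural time
scale is a random process $a_t$, such as the conditional Fisher information.
The main theorem of Sharia (2007), Corollary 3.1 of that paper, gives
conditions under which the error is $o(a_t^{-\delta})$ almost surely for every
$\delta<1/2$.

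The original proof combines a lemma on time-dependent Lyapunov functions, an
expansion of $(a_t/a_{t-1})^{2\delta}$ with three remainder sequences, and the
theorem of Robbins and Siegmund (1971). The closest later work is Sharia and
Zhong (2015, Corollaries 3.12 and 4.5). For scalar step sizes they replace the
expansion by the inequality $q^\ve\le q$ ($q\ge1$, $\ve\le1$), which we also
use. Their proof is the simplest earlier one known to us, and it still rests
on the Robbins--Siegmund theorem. So do the related rate results of Liu and
Yuan (2022), Karandikar and Vidyasagar (2023) and Weissmann (2026, \S4.4).

The usual proof of that theorem discounts the process and subtracts the
accumulated errors. It restores positivity by a family of stopping times,
applies Doob's convergence theorem to each stopped process, and then removes
the stopping. The present setting calls for further localisation, because no
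integrability is assumed and the hypotheses hold only after a random time.
Neri and Powell (2024, Corollary 3.3) obtain boundedness by applying the
inequality of Ville (1939) to the same stopped processes. Neri, Pischke and
Powell (2025, Theorem 2.8) use Ville's inequality without stopping, but they
require errors with summable expectations, which are not available here.

In this paper we replace that whole construction by one identity. We add $1$
to the weighted squared error and divide by the martingale factor of the
result. The quotient satisfies a recursive inequality along each path, and is
therefore bounded. The martingale is bounded by Ville's inequality, whose
one-line proof is included. Boundedness is enough, since the range of $\delta$
is open. The factorisation is the classical multiplicative Doob decomposition
(cf.\ It\^o and Watanabe (1965)), and the shift by $1$ is suggested by the
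hypothesis of Lemma 3.1 in Sharia (2007). Our contribution is to observe that
nothing more is needed.

The proof also allows a weaker growth condition on $a_t$. One hypothesis of
the theorem is printed in Sharia (2007) with a norm different from the one
used in its proof. We work with the latter, and deduce the printed version for
every weight matrix for which it is true (Corollary \ref{printed} and Remark
\ref{false}).

\section{Notation and preliminaries}

The model is that of Sharia (2007). Under $P^\theta$, each $X_t$ has a regular
conditional density given $\cf_{t-1}=\sigma(X_1,\dots,X_{t-1})$, where $\cf_0$
is trivial. We write $E_{t-1}$ for $E_\theta\{\,\cdot\mid\cf_{t-1}\}$,
computed by integration against this density. For a non-negative variable it
is always defined, possibly as $+\infty$. A process is \emph{predictable} if
its value at time $t$ is $\cf_{t-1}$-measurable. We write $(u,v)=u^Tv$ and
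$[x]^+=\max(x,0)$. For a symmetric non-negative definite matrix $C$, the
largest eigenvalue is denoted by $\|C\|$.

In \eqref{rec}, $\psi_t(v)$ is an $\mathbb R^m$-valued Borel function of
$(v,X_1,\dots,X_t)$, the matrices $\Gamma_t(v)$ are predictable and
invertible, and $\hat\theta_0\in\mathbb R^m$ is arbitrary. Put
$$
\Dl_t=\hat\theta_t-\theta,\qquad
g_t=\Gamma_t^{-1}(\hat\theta_{t-1})\psi_t(\hat\theta_{t-1}),\qquad
b_t(\theta,u)=E_{t-1}\psi_t(\theta+u).
$$
Thus
\begin{equation}\label{step}
\Dl_t=\Dl_{t-1}+g_t,\qquad
E_{t-1}g_t=\Gamma_t^{-1}(\theta+\Dl_{t-1})\,b_t(\theta,\Dl_{t-1}).
\end{equation}

\medskip\noindent
{\bf Convention.} {\it The parameter $\theta$ is fixed, and statements about
random variables hold $P^\theta$-almost surely. ``Eventually'' means for all
$t$ beyond a finite random time, which need not be a stopping time. A
condition $\sum_t x_t<\infty$ concerns only the tail of the series: on each
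path, finitely many terms may be infinite or undefined.}

\section{Main results}

\begin{lemma}\label{bdd}
Let $Z_t$ be an adapted process with values in $(0,\infty)$. Suppose that
$$
E_{t-1}Z_t\le(1+\beta_t)Z_{t-1}\quad\mbox{eventually},
$$
where $\beta_t\ge0$ and $\sum_t\beta_t<\infty$. Then $\sup_tZ_t<\infty$.
\end{lemma}

\pf Put $M_0=1$ and
$$
M_t=\prod_{s=1}^t\frac{Z_s}{E_{s-1}Z_s},
$$
where a factor with infinite denominator is replaced by $1$. Every factor is
positive and has conditional mean $1$, so $M$ is a positive martingale with
mean $1$. If $A_t$ is the event that $M$ first exceeds $c$ at time $t$, then
$$
c\,P^\theta\Big(\max_{t\le n}M_t>c\Big)
\le\sum_{t\le n}E_\theta(M_t\mathbf 1_{A_t})
=\sum_{t\le n}E_\theta(M_n\mathbf 1_{A_t})\le1 .
$$
Letting $n\to\infty$ and then $c\to\infty$ gives $\sup_tM_t<\infty$. Moreover,
eventually
\begin{equation}\label{path}
\frac{Z_t}{M_t}=\frac{E_{t-1}Z_t}{M_{t-1}}
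\le(1+\beta_t)\frac{Z_{t-1}}{M_{t-1}}.
\end{equation}
Since $1+\beta_t\le\exp\beta_t$, the sequence $Z_t/M_t$ is bounded too, and
hence so is $Z_t$. $\diamondsuit$

\begin{thm}\label{main}
Let $a_t$ be a predictable non-decreasing process with $a_t\to\infty$, and
write $\triangle a_t=a_t-a_{t-1}$. Let $C$ be a symmetric non-negative
definite matrix, and let $\cp_t\ge0$ and $\lambda_t$ be predictable scalar
processes. Assume that
\begin{description}
\item[(R1)] $\limsup_t\triangle a_t/a_{t-1}<\infty$;
\item[(R2)] eventually
$$
2\big(C\Dl_{t-1},\Gamma_t^{-1}(\theta+\Dl_{t-1})b_t(\theta,\Dl_{t-1})\big)
+\cp_t\le-\lambda_t(C\Dl_{t-1},\Dl_{t-1}),
$$
and $\sum_t\eta_t<\infty$, where $\eta_t=[\triangle a_t/a_t-\lambda_t]^+$;
\item[(R3)] $\sum_ta_t^\ve e_t<\infty$ for every $0<\ve<1$, where
$e_t=[E_{t-1}(Cg_t,g_t)-\cp_t]^+$.
\end{description}
Then $a_t^{2\delta}(C\Dl_t,\Dl_t)\to0$ for every $0<\delta<1/2$.
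\end{thm}

\pf We may assume that $a_t\ge1$, since passing to $\max(a_t,1)$ changes
finitely many terms on each path. Fix $\ve\in(2\delta,1)$ and put
$$
Y_t=(C\Dl_t,\Dl_t),\qquad Z_t=1+a_t^\ve Y_t,\qquad q_t=a_t/a_{t-1}\ge1 .
$$
Expanding the square by \eqref{step} and using (R2), we have eventually
\begin{align*}
E_{t-1}Y_t&=Y_{t-1}+2(C\Dl_{t-1},E_{t-1}g_t)+E_{t-1}(Cg_t,g_t)\\
&\le(1-\lambda_t)Y_{t-1}+e_t\le(q_t^{-1}+\eta_t)Y_{t-1}+e_t .
\end{align*}
Since $a_t$ is predictable and $a_t^\ve\le q_ta_{t-1}^\ve$, it follows that
$$
E_{t-1}Z_t\le1+(1+q_t\eta_t)\,a_{t-1}^\ve Y_{t-1}+a_t^\ve e_t
\le(1+q_t\eta_t+a_t^\ve e_t)Z_{t-1}.
$$
By (R1)--(R3), $\sum_t(q_t\eta_t+a_t^\ve e_t)<\infty$. So $Z_t$ is bounded by
Lemma \ref{bdd}, and $a_t^{2\delta}Y_t\le a_t^{2\delta-\ve}Z_t\to0$.
$\diamondsuit$

\medskip
The proof is now complete. The rest of this section compares the statement
with the original one. Sharia (2007) assumes $\triangle a_t/a_{t-1}\to0$,
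which is stronger than (R1). The proof there uses (R3) exactly as written
above: it is the assertion $\sum_t[\tilde\cp_t]^+<\infty$ in that proof. The
printed hypothesis, however, has the Euclidean norm:
\begin{description}
\item[(R3$'$)] $\sum_ta_t^\ve\big[E_{t-1}\|g_t\|^2-\cp_t\big]^+<\infty$ for
every $0<\ve<1$.
\end{description}

\begin{cor}\label{printed}
Theorem \ref{main} holds with {\rm(R3$'$)} in place of {\rm(R3)} if
$\|C\|\le1$, or if $\cp_t\equiv0$. It holds with {\rm(R3$'$)} for arbitrary
$C$ and $\cp_t$ if $\cp_t$ is replaced by $\|C\|\cp_t$ in {\rm(R2)}.
\end{cor}

\pf We have $(Cg_t,g_t)\le\|C\|\,\|g_t\|^2$. Hence (R3$'$) implies (R3) in the
first two cases, and always implies (R3) for the process $\|C\|\cp_t$.
$\diamondsuit$

\begin{rem}\label{false}
{\rm The printed statement is false for every $C$ with $c=\|C\|>1$, so nothing
has been lost. Take $\theta=0$, $\psi_t(u)=-(1+c)u$, and $\Gamma_t$ equal to
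the identity. Start at a unit vector $v$ with $Cv=cv$. Then $\Dl_t=(-c)^tv$,
so $(C\Dl_t,\Dl_t)\to\infty$. Yet with $a_t=t+1$ and
$\cp_t=(1+c)^2\|\Dl_{t-1}\|^2$, all terms in (R3$'$) vanish. The left side of
the inequality in (R2) equals $(1-c^2)\|\Dl_{t-1}\|^2$, so (R2) holds with
$\lambda_t=c-1/c>0$.

This slip in normalisation affects none of the applications in Sharia (2007),
which all have $\cp_t=0$ or $C=1$. The factor $\|C\|$ is present in Lemma 3.9
of Sharia and Zhong (2015).}
\end{rem}

\begin{rem}\label{growth}
{\rm Condition (R1) was used only to obtain $\sum_tq_t\eta_t<\infty$. It can
therefore be omitted when $\lambda_t\ge\triangle a_t/a_t$ eventually.}
\end{rem}

\begin{rem}
{\rm Lemma 3.1 of Sharia (2007) was not needed, but it also follows from
\eqref{path}. It concerns $V_t=(C_t\Dl_t,\Dl_t)$ with predictable symmetric
non-negative definite $C_t$, and states that $V_t$ has a finite limit if the
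numbers
$$
\beta_t=\frac{[E_{t-1}V_t-V_{t-1}]^+}{1+V_{t-1}}
$$
are summable. Take $Z_t=1+V_t$. By \eqref{path}, the positive sequence
$(Z_t/M_t)\prod_{s>t}(1+\beta_s)$ is eventually non-increasing, so $Z_t/M_t$
converges. By Doob's theorem a non-negative martingale has a finite limit
almost surely. Hence $M_t$ converges, and so does $Z_t$.

For Theorem \ref{main} only the boundedness of $M_t$ is used. Appendix A shows
that this fact is in turn a consequence of the theorem.}
\end{rem}

\section{Special models and examples}

We recover the two applications of the theorem in Sharia (2007), with the same
choices of $a_t$ and $\cp_t$. The second now needs weaker assumptions.

\medskip\noindent
{\bf 1. The i.i.d.\ scheme.} Let the $X_t$ be i.i.d., and take
$\psi_t(v)=\psi(v,X_t)$ and $\Gamma_t(v)=t\gamma(v)$ with $\gamma(v)$
non-random and invertible. Write
$G(u)=\gamma^{-1}(\theta+u)\psi(\theta+u,X_1)$.

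\begin{cor}
Let $\hat\theta_t\to\theta$. Suppose that there are a symmetric non-negative
definite matrix $C$ and a constant $K$ such that, for all $u$ near $0$,
$$
(Cu,E_\theta G(u))\le-\tfrac12(Cu,u),\qquad E_\theta\|G(u)\|^2\le K .
$$
Then $t^{2\delta}(C\Dl_t,\Dl_t)\to0$ for every $0<\delta<1/2$.
\end{cor}

\pf For $a_t=t$, $\lambda_t=1/t$ and $\cp_t=0$, condition (R2) holds with
$\eta_t=0$. Eventually $e_t\le\|C\|Kt^{-2}$, which gives (R3). $\diamondsuit$

\medskip\noindent
{\bf 2. Exponential family of Markov processes.} Let $\theta\in\mathbb R$, and
let $X_t$ be a Markov chain, started at a fixed $X_0$, with transition density
$$
f(y;\theta,x)=f_0(x,y)\exp\big(\theta S(y,x)-\gamma(\theta)h(x)\big).
$$
Here $h\ge0$, and the second derivative $\ddot\gamma$ is continuous and
positive. Put $S_t=S(X_t,X_{t-1})$, $h_t=h(X_{t-1})$ and $H_t=h_1+\dots+h_t$.
Given $\cf_{t-1}$, the variable $S_t$ has mean $\dot\gamma(\theta)h_t$ and
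variance $\ddot\gamma(\theta)h_t$ (see Feigin (1981)). The likelihood
recursion, with no update while $H_t=0$, is
$$
\hat\theta_t=\hat\theta_{t-1}
+\frac{S_t-\dot\gamma(\hat\theta_{t-1})h_t}
{\ddot\gamma(\hat\theta_{t-1})H_t}.
$$

\begin{cor}\label{exp}
Let $H_t\to\infty$, and suppose that either
\begin{description}
\item[(i)] $\hat\theta_t\to\theta$ and $\limsup_th_t/H_t<1$, or
\item[(ii)] $\dot\gamma$ is linear.
\end{description}
Then $H_t^\delta(\hat\theta_t-\theta)\to0$ for every $0<\delta<1/2$.
\end{cor}

\pf Put $x_t=h_t/H_t\in[0,1]$. Then $E_{t-1}g_t=-\kappa_tx_t\Dl_{t-1}$, where
$$
\kappa_t=\frac1{\ddot\gamma(\hat\theta_{t-1})}
\int_0^1\ddot\gamma(\theta+r\Dl_{t-1})\,dr .
$$
In case (i) $\kappa_t\to1$, and in case (ii) $\kappa_t=1$. Take $a_t=H_t$,
$C=1$ and $\cp_t=(E_{t-1}g_t)^2$. The inequality in (R2) is an equality for
$\lambda_t=2\kappa_tx_t-\kappa_t^2x_t^2$. In both cases
$$
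x_t-\lambda_t=x_t(1-2\kappa_t+\kappa_t^2x_t)\le0\quad\mbox{eventually}.
$$
So (R2) holds, and (R1) is not needed by Remark \ref{growth}. Finally, $e_t$
is the conditional variance of $g_t$, which is $O(h_t/H_t^2)$. Condition (R3)
follows from $h_tH_t^{\ve-2}\le\int_{H_{t-1}}^{H_t}x^{\ve-2}\,dx$.
$\diamondsuit$

\medskip
Corollary 4.2 of Sharia (2007) requires $h_t/H_t\to0$, which excludes the
explosive case of the autoregression $X_t=\theta X_{t-1}+\xi_t$ with
independent standard normal $\xi_t$. This model has
$\gamma(\theta)=\theta^2/2$ and $h(x)=x^2$. Also $H_t\to\infty$, since
otherwise $X_t\to0$ and hence $\xi_t\to0$, an event of probability zero. Thus
Corollary \ref{exp}(ii) applies for every real $\theta$. For this model the
rate itself is classical (see Lai and Wei (1982)).

\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

\noindent
{\bf Proposition A1.} {\it Theorem \ref{main}, even under the condition
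$\triangle a_t/a_{t-1}\to0$, implies that every positive martingale $M$ with
$M_0=1$ is almost surely bounded.}

\medskip
\pf Suppose that $A=\{\sup_tM_t=\infty\}$ has positive probability. Choose
integers $0=t_0<t_1<\cdots$ such that
$$
P^\theta\Big(A\cap\Big\{\max_{t\le t_k}M_t<k\Big\}\Big)\le2^{-k},
$$
and put $a_0=1$ and $a_t=k$ for $t_{k-1}<t\le t_k$. Take $m=1$, $\theta=0$,
$\hat\theta_0=\Gamma_t=C=1$ and $\psi_t(u)=\sqrt{M_t/a_t}-u$, so that
$\Dl_t^2=M_t/a_t$. With $\cp_t=E_{t-1}g_t^2$ and
$\lambda_t=\triangle a_t/a_t$, the inequality in (R2) is an equality and
$\eta_t=e_t=0$. The theorem with $\delta=1/4$ gives $M_t=o(\sqrt{a_t})$, so
$\max_{t\le t_k}M_t=O(\sqrt k)$. But by the Borel--Cantelli lemma this maximum
is eventually at least $k$ on $A$, a contradiction. $\diamondsuit$

\bigskip
\begin{center}{\large\bf REFERENCES}\end{center}

\begin{description}
\item Fabian, V. (1978). On asymptotically efficient recursive estimation.
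{\it Ann. Statist.} {\bf 6}, 854--867.

\item Feigin, P.D. (1981). Conditional exponential families and a
representation theorem for asymptotic inference. {\it Ann. Statist.} {\bf 9},
597--603.

\item It\^o, K. and Watanabe, S. (1965). Transformation of Markov processes by
multiplicative functionals. {\it Ann. Inst. Fourier} {\bf 15}, 13--30.

\item Karandikar, R.L. and Vidyasagar, M. (2023). Convergence rates for
stochastic approximation: biased noise with unbounded variance, and
applications. arXiv:2312.02828.

\item Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems. {\it Ann. Statist.} {\bf 10}, 154--166.

\item Liu, J. and Yuan, Y. (2022). On almost sure convergence rates of
stochastic gradient methods. arXiv:2202.04295.

\item Neri, M., Pischke, N. and Powell, T. (2025). An abstract effective
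convergence theorem for stochastic processes, with applications to stochastic
approximation. arXiv:2504.12922.

\item Neri, M. and Powell, T. (2024). A quantitative Robbins--Siegmund
theorem. arXiv:2410.15986.

\item Robbins, H. and Monro, S. (1951). A stochastic approximation method.
{\it Ann. Math. Statist.} {\bf 22}, 400--407.

\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for
nonnegative almost supermartingales and some applications. In {\it Optimizing
Methods in Statistics} (J.S. Rustagi, ed.), 233--257. Academic Press, New
York.

\item Sharia, T. (2007). Rate of convergence in recursive parameter estimation
procedures. arXiv:0705.1767.

\item Sharia, T. and Zhong, L. (2015). Rate of convergence of truncated
stochastic approximation procedures with moving bounds. arXiv:1508.01902.

\item Ville, J. (1939). {\it \'Etude critique de la notion de collectif.}
Gauthier-Villars, Paris.

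\item Weissmann, S. (2026). Introduction to stochastic gradient methods.
arXiv:2606.03953.
\end{description}

\end{document}
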